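\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\zer}{\operatorname{zer}}

\begin{document}

\title{Optimality of the residual increment estimate for maximally comonotone inclusions among convergent deterministic methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The implicit Newton-like inertial algorithm of Tan, Hu and Fang satisfies $\sum_n n^2\|\AAA_\eta(z_{n+1})-\AAA_\eta(z_n)\|^2<+\infty$, where $\AAA_\eta$ is the Yosida regularization of a maximally $\rho$-comonotone operator having a zero. We compare this estimate with those available to any deterministic method that accesses the operator through $\AAA_\eta$, with $\eta$ fixed and $z_n$ its $n$-th evaluation point. The method is only required to drive the residual to zero; no rate is assumed. In every nonzero Hilbert space, the best uniform bound on the sum is exactly $\operatorname{dist}(z_1,\zer\AAA)^2/(\rho+\eta)^2$. In infinite dimension, for every such method and every $\omega_n\to+\infty$, a single operator makes the sum with weights $\omega_nn^2$ diverge. In that setting we also determine all $p\ge1$ and $q$ for which $\sum_n n^q\|\AAA_\eta(z_{n+1})-\AAA_\eta(z_n)\|^p$ can be kept finite on every problem. They are exactly the pairs given by the estimate of Tan, Hu and Fang and elementary inequalities. In all our hard examples $\AAA_\eta$ is the gradient of a convex function.
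\end{abstract}

\section{Introduction}\label{sec1}

Let $\AAA:\HH\to2^{\HH}$ be a maximally $\rho$-comonotone operator on a real Hilbert space, and assume that the problem
\begin{equation}\label{problem}
\text{find } x^*\in\HH \text{ such that } 0\in\AAA(x^*)
\end{equation}
is solvable. Resolvent methods for \eqref{problem} evaluate the Yosida regularization $\AAA_\eta$ at points $z_1,z_2,\dots$. The residuals $\AAA_\eta(z_n)$ measure their progress, and the increments of the residuals measure how much they oscillate.

Reducing oscillations is a long-standing aim in the design of inertial dynamics. For convex minimization, Attouch, Peypouquet and Redont \cite{APR} added Hessian driven damping to the system of Su, Boyd and Cand\`es \cite{SBC}, and Alecsa, L\'aszl\'o and Pin\c{t}a \cite{ALP} obtained a similar effect by evaluating the gradient at an extrapolated point. Attouch and L\'aszl\'o \cite{AL} treated monotone inclusions by means of a Newton-like correction, which is the time derivative of the residual. For \eqref{problem}, Tan, Hu and Fang \cite{THF} introduced the implicit Newton-like system
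\[
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\frac{\beta}{t}\AAA_\eta\Big(x(t)+\frac t\gamma\dot x(t)\Big)=0
\]
together with the algorithm
\begin{equation}\label{THF}
\left\{
\begin{array}{rcl}
z_n&=&x_n+\frac n\gamma(x_n-x_{n-1}),\\[2pt]
x_{n+1}&=&x_n+(1-\frac\alpha n)(x_n-x_{n-1})-\frac\beta n\AAA_\eta(z_n).
\end{array}\right.
\end{equation}
For $\eta>\max\{-2\rho,0\}$, $\alpha>\gamma+2$ and $0<\beta<2\gamma(\rho+\eta)$, they proved in \cite[Section 4]{THF} that $x_n$ converges weakly, that $\|\AAA_\eta(z_n)\|=o(1/n)$, that $\sum n\|x_n-x_{n-1}\|^2$ and $\sum n\|\AAA_\eta(z_n)\|^2$ are finite, and that
\begin{equation}\label{incr}
\sum_{n=1}^{+\infty}n^2\|\AAA_\eta(z_{n+1})-\AAA_\eta(z_n)\|^2<+\infty .
\end{equation}
Bo\c{t} and Nguyen \cite[Proposition 3.3]{BN} had obtained an estimate of the form \eqref{incr} for the Fast Krasnosel'ski\u{\i}--Mann algorithm with a step size below the maximal one. Related families of algorithms are studied in \cite{BCF,YZ}.

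The lower bounds known to us concern the size of the residual or of the objective gap. Park and Ryu \cite{PR} proved that the $O(1/n)$ bound of Lieder \cite{Lieder} and Kim \cite{Kim} is exactly optimal among deterministic methods. Yoon, Ryu and Grimmer \cite{YRG} described all methods with predetermined coefficients that attain it, and Anderson-type methods are considered in \cite{JSY}. The sharpness of little-$o$ rates for particular algorithms is studied in \cite{DY,Yang}. Such results do not decide whether \eqref{incr} is optimal. A residual of size $1/n$ is compatible with increments of size $1/n^2$, and on quadratic problems the weight $n^3$ is indeed attainable (Example \ref{ex2}). One might also hope to get smaller increments by letting the method move more slowly.

We show that no deterministic method which converges at all can improve \eqref{incr}. The index $\eta$ is fixed, and $z_n$ runs through all the points at which the method evaluates $\AAA_\eta$. Write
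\[
g_n:=(\rho+\eta)\AAA_\eta(z_n),\qquad \Delta g_n:=g_{n+1}-g_n,\qquad D:=\operatorname{dist}(z_1,\zer\AAA),
\]
and call a method convergent if $g_n\to0$ on every solvable problem. Our results are the following.

\begin{itemize}
\item Optimal constant, for every $\HH\ne\{0\}$ (Corollary \ref{cor-const}):
\begin{enumerate}
\item[(i)] For $2\le p<+\infty$, the least $K$ for which a convergent method guarantees $\sum n^p\|\Delta g_n\|^p\le KD^p$ is $K=1$. On the real line the same holds for $1\le p<+\infty$.
\item[(ii)] For $p=2$, a time-shifted version of \eqref{THF} comes arbitrarily close to this constant.
\end{enumerate}
\item Divergence on a single problem, for $\dim\HH=+\infty$ (Theorem \ref{th-single}): for every convergent method and every $\omega_n\to+\infty$, there is a problem on which
\[
\sum\omega_nn^2\|\Delta g_n\|^2=+\infty\qquad\text{and}\qquad\sum\sqrt n\,\|\Delta g_n\|=+\infty .
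\]
\item All power weights, for $\dim\HH=+\infty$ and $1\le p<+\infty$ (Corollary \ref{cor-pq}): some convergent method keeps $\sum n^q\|\Delta g_n\|^p$ finite on every problem if and only if
\[
p\ge2\text{ and }q\le p,\qquad\text{or}\qquad p<2\text{ and }q<\tfrac{3p}{2}-1 .
\]
Algorithm \eqref{THF} does so in all these cases.
\end{itemize}

The new results are the lower bounds. The matching upper bound comes from a known type of energy computation (see \cite{Diak}, \cite[Section 4]{YRG} and \cite{YZ}), in which we keep the increment term. Our hard problems are built from Huber-type functions, which are familiar worst cases for gradient methods \cite{DT}. We also use the resisting oracle technique of Nemirovski and Yudin \cite{NY}, including its choice of new directions orthogonal to past queries.

Section \ref{sec2} fixes the model of computation. Section \ref{sec3} determines the optimal constant, and Section \ref{sec4} constructs the problems on which the series diverge. Section \ref{sec5} contains three examples and Section \ref{sec6} concludes.

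\section{Notations and preliminaries}\label{sec2}

We write $t_+=\max\{t,0\}$ and $\Delta z_n=z_{n+1}-z_n$. For $e\ne0$, the coordinate of $z$ along $e$ is $\pi_e(z):=\langle z,e\rangle/\|e\|^2$. The resolvent and the Yosida regularization of $\AAA$ are $J_\eta^{\AAA}=(Id+\eta\AAA)^{-1}$ and $\AAA_\eta=\eta^{-1}(Id-J_\eta^{\AAA})$. Throughout, $\rho\in\mathbb R$ and $\eta>\max\{-\rho,0\}$ are fixed, and $\mu:=\rho+\eta$.

\begin{definition}\cite{BMW}
The operator $\AAA$ is $\rho$-comonotone if $\langle x-y,u-v\rangle\ge\rho\|u-v\|^2$ for all $(x,u),(y,v)\in\operatorname{gra}\AAA$. It is maximally $\rho$-comonotone if it has no proper $\rho$-comonotone extension.
\end{definition}

\begin{definition}
An \emph{instance} is a map $G:\HH\to\HH$ that has a zero and satisfies
\begin{equation}\label{coco}
\langle Gz-Gz',z-z'\rangle\ge\|Gz-Gz'\|^2,\qquad\forall z,z'\in\HH .
\end{equation}
It is a \emph{convex instance} if it is also the gradient of a convex function.
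\end{definition}

\begin{proposition}
The instances are exactly the maps $\mu\AAA_\eta$ with $\AAA$ maximally $\rho$-comonotone and $\zer\AAA\ne\emptyset$. Moreover, $\zer(\mu\AAA_\eta)=\zer\AAA$.
\end{proposition}

\begin{proof}
By \cite[Proposition 3.7]{BDP}, a $\rho$-comonotone operator has a single-valued resolvent $J_\eta^{\AAA}$, and it is maximal if and only if $J_\eta^{\AAA}$ is defined on all of $\HH$. If $z=x+\eta u$ and $z'=y+\eta v$, then
\[
\langle x-y,u-v\rangle-\rho\|u-v\|^2=\langle z-z',u-v\rangle-\mu\|u-v\|^2 .
\]
Hence $\mu\AAA_\eta$ satisfies \eqref{coco}. Conversely, for an instance $G$, the set $\{(z-\frac\eta\mu Gz,\frac1\mu Gz):z\in\HH\}$ is the graph of a $\rho$-comonotone operator with $\mu\AAA_\eta=G$ on $\HH$, and this operator is therefore maximal. Finally, $\AAA_\eta(z)=0$ means $z=J^{\AAA}_\eta z$, that is, $0\in\AAA(z)$.
\end{proof}

\begin{definition}
A \emph{method} consists of a point $z_1\in\HH$ and arbitrary maps $\Phi_n:\HH^n\to\HH$. On an instance $G$ it generates
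\[
g_n=Gz_n,\qquad z_{n+1}=\Phi_n(g_1,\dots,g_n),\qquad n\ge1 .
\]
We put $D=\operatorname{dist}(z_1,\zer G)$. The method is \emph{convergent} if $g_n\to0$ on every instance, and \emph{convergent on convex instances} if this holds on every convex instance.
\end{definition}

No continuity, span condition or bound on memory is imposed. With fixed initial data, \eqref{THF} is a method. Taking $G=\nabla f/L$, we see that the lower bounds below also apply to deterministic algorithms that use only the gradients of a convex function with $L$-Lipschitz gradient. In proving lower bounds we translate so that $z_1=0$.

A \emph{profile} is a nonincreasing $1$-Lipschitz function $h:\mathbb R\to\mathbb R$ with a zero. Our main example is
\[
h_m(t):=1-(t-m)_+ ,
\]
which equals $1$ on $(-\infty,m]$ and vanishes at $m+1$.

\begin{lemma}\label{sep}
Let $(e_j)$ be a finite or infinite sequence of pairwise orthogonal nonzero vectors. Let $h^j$ be profiles with $h^j(t_j)=0$ and $\sum_jt_j^2\|e_j\|^2<+\infty$. Then
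\[
Gz:=-\sum_jh^j(\pi_{e_j}(z))\,e_j
\]
is a convex instance, and it vanishes at $x^*=\sum_jt_je_j$.
\end{lemma}

\begin{proof}
Since $|h^j(\pi_{e_j}(z))|\le|\pi_{e_j}(z-x^*)|$, the series converges by Bessel's inequality, and $Gx^*=0$. Every profile satisfies $-(h(s)-h(t))(s-t)\ge(h(s)-h(t))^2$. Multiplying by $\|e_j\|^2$ and summing gives \eqref{coco}. The function $f(z)=-\sum_j\|e_j\|^2\int_{t_j}^{\pi_{e_j}(z)}h^j(t)\,dt$ is finite and convex. Summing term by term gives $0\le f(z+y)-f(z)-\langle Gz,y\rangle\le\frac12\|y\|^2$, so $G=\nabla f$.
\end{proof}

\section{The optimal constant}\label{sec3}

\subsection{Upper bound}

Given $\lambda,\vartheta\in(0,1]$, put $\sigma_n=\lambda n$ and $a_0=z_1$, and consider the method
\begin{equation}\label{anchor}
a_n=a_{n-1}-\vartheta(1-\lambda)g_n,\qquad z_{n+1}=\frac{a_n+\sigma_n(z_n-g_n)}{1+\sigma_n}.
\end{equation}
For $\lambda=1$ this is Halpern's iteration \cite{Halpern} for the map $Id-G$.

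\begin{theorem}\label{th-upper}
The method \eqref{anchor} is convergent, and on every instance
\[
\sum_{n=1}^{+\infty}\sigma_n(1+\sigma_n)\|\Delta g_n\|^2\le\frac{D^2}{\vartheta}.
\]
In particular, $\lambda=\vartheta=1$ gives $\sum n(n+1)\|\Delta g_n\|^2\le D^2$.
\end{theorem}

\begin{proof}
Translate so that the zero of $G$ nearest to $z_1$ is $0$. Then $\langle g_n,z_n\rangle\ge\|g_n\|^2$. Put $\tau_n=1+\sigma_{n-1}$ and define
\[
\mathcal E_n:=\frac1\vartheta\|a_{n-1}\|^2+2\tau_n\langle g_n,z_n-a_{n-1}\rangle+\tau_n(\tau_n-1)\|g_n\|^2 .
\]
We have $\mathcal E_1=D^2/\vartheta$ and
\begin{equation}\label{Epos}
\mathcal E_n\ge\|a_{n-1}-\tau_ng_n\|^2+\tau_n\|g_n\|^2 .
\end{equation}
By \eqref{anchor},
\[
\tau_{n+1}\Delta z_n=a_n-z_n-\sigma_ng_n,\qquad\sigma_n\Delta z_n=a_n-z_{n+1}-\sigma_ng_n .
\]
Pair the first identity with $g_n$ and the second with $g_{n+1}$. Together with \eqref{coco}, this gives
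\begin{align*}
\sigma_n\tau_{n+1}\|\Delta g_n\|^2
&\le\sigma_n\tau_{n+1}\big(2\langle\Delta g_n,\Delta z_n\rangle-\|\Delta g_n\|^2\big)\\
&=2\tau_{n+1}\langle g_{n+1},a_n-z_{n+1}\rangle-\sigma_n\tau_{n+1}\|g_{n+1}\|^2\\
&\quad+2\sigma_n\langle g_n,z_n-a_n\rangle+\sigma_n(\sigma_n-1)\|g_n\|^2 .
\end{align*}
Let $r:=\tau_n-\sigma_n=1-\lambda\ge0$. Substituting $a_n=a_{n-1}-\vartheta rg_n$, we obtain
\begin{align*}
\mathcal E_{n+1}+\sigma_n\tau_{n+1}\|\Delta g_n\|^2
&\le\frac1\vartheta\|a_n\|^2+2\sigma_n\langle g_n,z_n-a_n\rangle+\sigma_n(\sigma_n-1)\|g_n\|^2\\
&=\mathcal E_n-2r\langle g_n,z_n\rangle+\big[r-(1-\vartheta)(\tau_n^2-\sigma_n^2)\big]\|g_n\|^2\\
&\le\mathcal E_n .
\end{align*}
Summation gives the estimate, and \eqref{Epos} gives $\|g_n\|^2\le\mathcal E_1/\tau_n\to0$.
\end{proof}

\begin{remark}\label{shift}
Let $\gamma>0$, $\alpha>\gamma+2$ and $\beta=\gamma\mu$. Consider \eqref{THF} with shifted time parameters:
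\[
z_n=x_n+\frac{n-1}{\gamma}v_n,\qquad v_{n+1}=\Big(1-\frac{\alpha}{n-1+\alpha}\Big)v_n-\frac{\beta}{n-1+\alpha}\AAA_\eta(z_n),
\]
where $v_n=x_n-x_{n-1}$. With $a_n:=x_{n+1}+\frac n{\alpha-1}v_{n+1}$ we find $a_0=z_1$ and
\begin{gather*}
a_n-a_{n-1}=-\frac{\gamma}{\alpha-1}g_n,\qquad
\Delta z_n+g_n=-\Big(\frac{\alpha-1}\gamma-1\Big)v_{n+1},\\
z_{n+1}-a_n=\frac n{\alpha-1}\Big(\frac{\alpha-1}\gamma-1\Big)v_{n+1}.
\end{gather*}
This is \eqref{anchor} with $\lambda=\frac1{\alpha-1}$ and $\vartheta=\frac\gamma{\alpha-2}$. Hence
\[
\sum_{n=1}^{+\infty}n(n+\alpha-1)\|\Delta g_n\|^2\le\frac{(\alpha-1)^2(\alpha-2)}{\gamma}D^2 .
\]
The constant tends to $1$ as $\alpha\downarrow2$ and $\gamma/(\alpha-2)\uparrow1$.
\end{remark}

\subsection{Lower bound}

The proof observes how far the method travels while the residual is constant. If it travels fast, a single kink produces a large increment. If it travels slowly, a staircase adapted to its steps produces a large sum of increments.

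\begin{theorem}\label{th-uniform}
Let $\HH\ne\{0\}$, $1\le p<+\infty$ and $w_n\ge0$. Suppose that a method is convergent on convex instances and satisfies
\begin{equation}\label{wbound}
\sum_{n=1}^{+\infty}w_n\|\Delta g_n\|^p\le D^p
\end{equation}
on each of them. Then the following statements are true:
\begin{enumerate}
\item[(i)] If $w_n\ge n^p$ for all $n\ge n_0$, then $\sum_{n\ge n_0}\big(\frac1n-w_n^{-1/p}\big)<+\infty$.
\item[(ii)] $\liminf_{n\to+\infty}w_n/n^p\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (ii) follows from (i), because the series in (i) diverges if $w_n\ge(Cn)^p$ for some $C>1$ and all large $n$. We prove (i).

Fix a unit vector $e$. We only use the instances $Gz=-h(\langle z,e\rangle)e$ of Lemma \ref{sep}. First run the method with the constant answers $g_n=-e$, and put
\[
m_n:=\max_{k\le n}\langle z_k,e\rangle,\qquad R_n:=m_n+1 .
\]
If a profile equals $1$ on $(-\infty,m_n]$, then the run on its instance has the same points $z_1,\dots,z_{n+1}$ as this constant run.

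\emph{Step 1: an upper bound on $R_N$.} For the profile $h_{m_n}$ we have $D=R_n$ and $\|\Delta g_n\|=R_{n+1}-R_n$. Keeping only the $n$-th term of \eqref{wbound}, we get $R_{n+1}\le(1+w_n^{-1/p})R_n$ for $n\ge n_0$. Therefore
\begin{equation}\label{Rup}
\log R_N\le\log R_{n_0}+\sum_{n=n_0}^{N-1}w_n^{-1/p},\qquad N\ge n_0 .
\end{equation}

\emph{Step 2: a lower bound on $R_N$.} Fix $N\ge n_0$. For $n\ge N$ define
\[
t_n:=R_NN^{\frac1{p-1}}n^{-\frac p{p-1}}\quad\text{if }p>1,\qquad t_n:=0\quad\text{if }p=1 .
\]
Comparison with an integral gives $\sum_{n\ge N}t_n\le pR_N$.

We build a continuous function $h$ during a new run of the method. Start with $h=1$ on $(-\infty,M_N]$, where $M_N:=m_N$. Let $n\ge N$, and suppose that $h$ is defined on $(-\infty,M_n]$. When the method produces $z_{n+1}$, put
\[
M_{n+1}:=\max\{M_n,\langle z_{n+1},e\rangle\},\qquad\ell_n:=M_{n+1}-M_n .
\]
Call $n$ \emph{steep} if $\ell_n>t_n$. Extend $h$ to $[M_n,M_{n+1}]$ with slope $-1$ if $n$ is steep, and with slope $0$ otherwise. Then answer $g_{n+1}=-h(\langle z_{n+1},e\rangle)e$. If $\sup_nM_n<+\infty$, finally extend $h$ beyond this supremum with slope $-1$.

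On $[m_N,+\infty)$, the slope of $h$ is $-1$ outside a set of measure at most $pR_N$. Thus $h$ is a profile, and its instance satisfies
\[
D\le m_N+1+pR_N=(p+1)R_N .
\]
The run just described is the run of the method on this instance.

Let $L$ be the sum of $\ell_n$ over all steep $n$. Since $h(\langle z_n,e\rangle)\ge h(M_n)\ge1-L$ for $n\ge N$, convergence forces $L\ge1$. For a steep $n$ we have $\langle z_n,e\rangle\le M_n$ and $\langle z_{n+1},e\rangle=M_{n+1}$, so $\|\Delta g_n\|\ge\ell_n$. By the choice of $t_n$,
\[
w_n\|\Delta g_n\|^p\ge n^p\ell_n^p\ge NR_N^{p-1}\ell_n .
\]
Summing over the steep $n$ and using \eqref{wbound}, we obtain $NR_N^{p-1}\le(p+1)^pR_N^p$, that is,
\begin{equation}\label{Rlow}
R_N\ge\frac N{(p+1)^p}.
\end{equation}

By \eqref{Rup} and \eqref{Rlow}, the quantity $\log N-\sum_{n=n_0}^{N-1}w_n^{-1/p}$ is bounded above. The terms of the series in (i) are nonnegative, so the series converges.
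\end{proof}

\begin{corollary}\label{cor-const}
Suppose that $\HH\ne\{0\}$ and $2\le p<+\infty$, or that $\HH=\mathbb R$ and $1\le p<+\infty$. Then
\[
\min_{\text{convergent methods}}\ \ \sup_{G:\,D>0}\ \ \frac1{D^p}\sum_{n=1}^{+\infty}n^p\|\Delta g_n\|^p=1 .
\]
The value is unchanged if only convex instances are considered, or if finitely many terms are dropped from the sum.
\end{corollary}

\begin{proof}
Suppose that the supremum were at most $K$ for some $K\in(0,1)$. Then Theorem \ref{th-uniform}(ii) would fail for $w_n=n^p/K$, with $w_n=0$ at the dropped indices. Its proof only uses instances with $D>0$.

For $p\ge2$, Theorem \ref{th-upper} with $\lambda=\vartheta=1$ gives
\[
\sum n^p\|\Delta g_n\|^p\le\Big(\sum n^2\|\Delta g_n\|^2\Big)^{p/2}\le D^p .
\]

For $\HH=\mathbb R$ take $z_{n+1}=z_n-g_n$. By symmetry, assume that the nearest zero $x^*$ satisfies $x^*\le z_1$. The function $G$ is nondecreasing, and $0\le Gz\le z-x^*$ for $z\ge x^*$. Hence $z_n\ge x^*$, the sequence $g_n$ is nonnegative and nonincreasing, and $\sum g_n\le D$. It follows that $\sum n|\Delta g_n|\le\sum g_n\le D$, which implies the bound for every $p\ge1$.
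\end{proof}

\section{Divergence on a single problem}\label{sec4}

Estimate \eqref{incr} asserts finiteness on each problem and gives no uniform constant. Theorem \ref{th-uniform} does not rule out an improvement of this kind. On the real line, doubling followed by bisection makes $|g_n|$ decay geometrically on every instance. In this section we assume $\dim\HH=+\infty$, and we show that no such improvement exists.

\subsection{Construction of the operator}

We keep one component $-c_n$ of the residual, along which the method has not yet met a kink. At every step we detach from $c_n$ a small orthogonal piece $e_n$. Along $e_n$ we place a kink at the farthest point that the method had reached before its latest move.

Choose a vector $c_1$ of norm $\nu_1:=\frac12$. Put $\xi_1=m_1=0$ and $R_1=1$, and answer $g_1=-c_1$ at $z_1=0$. Suppose that $g_1,\dots,g_n$ and pairwise orthogonal nonzero vectors $e_1,\dots,e_{n-1},c_n$ have been defined, with $\|c_n\|=\nu_n$. \emph{Step $n$} consists of the following operations.

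\begin{enumerate}
\item[(a)] The method produces $z_{n+1}$. Put $\xi_{n+1}:=\pi_{c_n}(z_{n+1})$ and
\[
m_{n+1}:=\max\{m_n,\xi_{n+1}\},\qquad R_{n+1}:=m_{n+1}+1,\qquad\ell_n:=R_{n+1}-R_n .
\]
\item[(b)] Choose $\nu_{n+1}\in(0,\nu_n)$, in a way that may depend on everything defined so far. Put $\kappa_n:=(\nu_n^2-\nu_{n+1}^2)^{1/2}$.
\item[(c)] Take a unit vector $u$ orthogonal to $z_1,\dots,z_{n+1}$, to $e_1,\dots,e_{n-1}$ and to $c_n$. With $\theta=\nu_{n+1}^2/\nu_n^2$, put
\[
c_{n+1}:=\theta c_n+\sqrt{\theta(1-\theta)}\,\nu_nu,\qquad e_n:=c_n-c_{n+1}.
\]
\item[(d)] Answer $g_{n+1}:=-\sum_{j\le n}h_{m_j}(\pi_{e_j}(z_{n+1}))e_j-c_{n+1}$.
\end{enumerate}

A direct computation gives $\|c_{n+1}\|=\nu_{n+1}$, $\|e_n\|=\kappa_n$ and $\langle e_n,c_{n+1}\rangle=0$. Both vectors are orthogonal to $e_1,\dots,e_{n-1}$, so the construction can continue.

\begin{lemma}\label{subdiv}
Suppose that $\nu_n\to0$ and $\sum\kappa_n^2R_n^2<+\infty$. Then $(z_n,g_n)$ is the run of the method on a convex instance, and for all $n$,
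\[
\|g_n\|\ge\nu_n,\qquad\|\Delta g_n\|\ge\kappa_n\ell_n,\qquad\|\Delta z_n\|\ge\nu_n\ell_n .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{sep}, $Gz:=-\sum_jh_{m_j}(\pi_{e_j}(z))e_j$ is a convex instance. The choice of $u$ in step $n$ gives $\pi_{c_{n+1}}(z_k)=\pi_{e_n}(z_k)=\pi_{c_n}(z_k)$ for $k\le n+1$. By induction,
\begin{equation}\label{coord}
\pi_{e_j}(z_k)=\pi_{c_j}(z_k)=\xi_k\qquad\text{whenever }j\ge\max\{k-1,1\}.
\end{equation}
For $j\ge n$ we have $\xi_n\le m_j$, so the $j$-th term of $Gz_n$ is $-e_j$. Since $c_j\to0$, we have $\sum_{j\ge n}e_j=c_n$. Hence $Gz_n=g_n$.

The first inequality holds because $c_n$ is orthogonal to $e_1,\dots,e_{n-1}$. By \eqref{coord}, $\pi_{e_n}(g_n)=-1$ and $\pi_{e_n}(g_{n+1})=-1+\ell_n$, which gives the second. If $\ell_n>0$, then $\pi_{c_n}(\Delta z_n)=\xi_{n+1}-\xi_n\ge\ell_n$, which gives the third.
\end{proof}

It remains to choose the numbers $\nu_n$. We call step $n$ a \emph{reset} if
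\[
\nu_{n+1}=\min\{\nu_n/2,\ 2^{-n-1}/R_{n+1}\}.
\]
A reset satisfies $\kappa_n\ge\frac{\sqrt3}2\nu_n$ and $\nu_{n+1}R_{n+1}\le2^{-n-1}$.

Fix a strictly decreasing positive sequence $\phi_n\to0$, and put
\[
\delta_k:=\frac1{\sqrt k\,\log(k+1)} .
\]
Thus $\sum\delta_k^2<+\infty$, while $\sum\delta_k^p=+\infty$ for every $p\in[1,2)$.

We group some of the steps into \emph{stages} $[N_k,T_k]$, $k\ge1$. All other steps are resets. The starting time $N_k$ is a power of two with $N_k>T_{k-1}$, where $T_0=1$, and with $2^{-N_k}\le\delta_k/2$. It may be taken as large as we wish. Within one stage we drop the index $k$ and define, for $n\ge N$,
\[
\bar\nu_n:=\nu_N\frac{\phi_n}{\phi_N},\qquad\bar\kappa_n:=(\bar\nu_n^2-\bar\nu_{n+1}^2)^{1/2},
\]
\begin{equation}\label{S}
S_n:=\sum_{i=N}^{n-1}\bar\kappa_i^2R_i^2+\bar\nu_n^2R_n^2=\sum_{i\ge N}\bar\kappa_i^2R_{\min\{i,n\}}^2 .
\end{equation}
At step $n\ge N$, once $R_{n+1}$ is known, a stopping rule decides whether $T=n$. If so, the step is a reset and the stage ends. If not, we put $\nu_{n+1}=\bar\nu_{n+1}$. A stage may last forever, in which case $T=+\infty$ and there are no further stages. Since step $N-1$ is a reset,
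\begin{equation}\label{SN}
\sqrt{S_N}=\nu_NR_N\le2^{-N}\le\delta/2 .
\end{equation}

\begin{lemma}\label{budget}
Suppose that, for every $k$, we have $S_n\le\delta_k^2$ at all steps $n$ of stage $k$. Then the hypotheses of Lemma \ref{subdiv} hold.
\end{lemma}

\begin{proof}
Either there are infinitely many resets, or $\nu_n$ is eventually proportional to $\phi_n$. In both cases $\nu_n\to0$.

A step $n$ outside the stages is the first step or follows a reset, so $\kappa_nR_n\le\nu_nR_n\le2^{-n}$. If $n$ belongs to stage $k$, then $\kappa_i=\bar\kappa_i$ for $N_k\le i<n$ and $\kappa_n\le\bar\nu_n$. Hence $\sum_{i=N_k}^n\kappa_i^2R_i^2\le S_n\le\delta_k^2$. Altogether, $\sum\kappa_n^2R_n^2\le\sum4^{-n}+\sum\delta_k^2<+\infty$.
\end{proof}

\subsection{Divergence analysis}

We shall use the fact that $g_n\to0$ implies
\begin{equation}\label{tail}
\sum_{i\ge n}\|\Delta g_i\|\ge\|g_n\| .
\end{equation}

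\begin{theorem}\label{th-single}
Let $\dim\HH=+\infty$, and let $\omega_n>0$ satisfy $\omega_n\to+\infty$. For every method that is convergent on convex instances, there is a convex instance on which the following statements are true:
\begin{enumerate}
\item[(i)] $\sum\omega_nn^2\|\Delta g_n\|^2=+\infty$.
\item[(ii)] $\sum n^{\frac{3p}2-1}\|\Delta g_n\|^p=+\infty$ for every $p\in[1,2)$.
\item[(iii)] Either $\liminf\sqrt n\,\|g_n\|>0$, or $\sum\omega_nn\|\Delta z_n\|^2=+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\phi_n=n^{-1/2}$, and choose $N_k$ so large that $\omega_n\ge\delta_k^{-2}$ for all $n\ge N_k$. End stage $k$ at the first step $n$ with $S_{n+1}>\delta_k^2$. By \eqref{SN} and Lemma \ref{budget}, Lemma \ref{subdiv} applies and provides a convex instance.

Let $I_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$. For a nonnegative sequence $d$, put
\[
B_j(d):=2^{j/2}\sum_{n\in I_j}d_n .
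\]
H\"older's inequality gives
\begin{equation}\label{holder}
B_j(d)^p\le\sum_{n\in I_j}n^{\frac{3p}2-1}d_n^p,\qquad1\le p\le2 .
\end{equation}

\emph{Case 1: some stage lasts forever.} Then $\|g_n\|\ge\nu_n=Cn^{-1/2}$ for some $C>0$ and all large $n$, so (iii) holds. Take $d_n=\|\Delta g_n\|$. By \eqref{tail},
\[
\sum_{l\ge j}2^{-(l-j)/2}B_l(d)\ge C
\]
for all large $j$. Hence $B_j(d)$ does not tend to $0$, and \eqref{holder} yields (i) and (ii).

\emph{Case 2: every stage ends.} Now put
\[
d_n:=\min\Big\{\|\Delta g_n\|,\ \frac{\|\Delta z_n\|}{\sqrt{n+1}}\Big\}.
\]
Consider one stage $[N,T]$. We have
\[
\bar\kappa_n=\frac{\bar\nu_n}{\sqrt{n+1}}=\frac{\nu_N\sqrt N}{\sqrt{n(n+1)}} .
\]
For $N\le n\le T$ we have $\nu_n=\bar\nu_n$ and $\kappa_n\ge\bar\kappa_n$. At $n=T$, the latter inequality follows from $\kappa_T^2\ge\frac34\nu_T^2$. Lemma \ref{subdiv} therefore gives
\begin{equation}\label{dn}
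d_n\ge\bar\kappa_n\ell_n,\qquad N\le n\le T .
\end{equation}

For $i\ge N$ put $X_i:=\bar\kappa_i(R_{\min\{i,T+1\}}-R_N)$. The stopping rule, the second expression in \eqref{S} and Minkowski's inequality give
\[
\delta<\sqrt{S_{T+1}}\le\sqrt{S_N}+\|X\|_{\ell^2}.
\]
By \eqref{SN}, $\|X\|_{\ell^2}>\delta/2$.

Let $J$ be the set of indices $l$ for which $I_l$ meets $[N,T]$. If $n\in I_l$ and $i\in I_j$, with $n,i\ge N$, then $\bar\kappa_i/\bar\kappa_n\le2^{l+1-j}$. So for $i\in I_j$ with $i\ge N$, inequality \eqref{dn} implies
\[
X_i=\bar\kappa_i\sum_{N\le n\le T,\ n<i}\ell_n\le2^{1-j}\sum_{l\in J,\ l\le j}2^{l/2}B_l(d).
\]
Since $I_j$ has $2^j$ elements,
\[
\Big(\sum_{i\in I_j}X_i^2\Big)^{1/2}\le2\sum_{l\in J,\ l\le j}2^{-(j-l)/2}B_l(d).
\]
We apply Young's convolution inequality and use $2/(1-2^{-1/2})<7$. Restoring the index $k$, we obtain
\begin{equation}\label{gain}
\sum_{l\in J_k}B_l(d)^2\ge\Big(\frac{\delta_k}{14}\Big)^2 .
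\end{equation}

Each $N_k$ is a power of two and exceeds $T_{k-1}$. Hence the sets $J_k$ are disjoint, and $I_l\subset[N_k,+\infty)$ for $l\in J_k$. By \eqref{holder} with $p=2$, \eqref{gain} and the choice of $N_k$,
\[
\sum_n\omega_nn^2d_n^2\ge\sum_k\delta_k^{-2}\Big(\frac{\delta_k}{14}\Big)^2=+\infty .
\]
This proves (i) and (iii). For $1\le p<2$, the $\ell^p$ norm dominates the $\ell^2$ norm, so \eqref{holder} and \eqref{gain} give
\[
\sum_nn^{\frac{3p}2-1}d_n^p\ge\sum_k\Big(\frac{\delta_k}{14}\Big)^p=+\infty .
\]
This proves (ii).
\end{proof}

A different stopping rule produces large isolated increments.

\begin{theorem}\label{th-point}
Let $\dim\HH=+\infty$, and let $\epsilon_n>0$ satisfy $\sum\epsilon_n<+\infty$. For every method that is convergent on convex instances, there is a convex instance on which $\|\Delta g_n\|\ge\epsilon_n$ for infinitely many $n$.
\end{theorem}

\begin{proof}
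Put $E_n=\sum_{i\ge n}\epsilon_i$ and $\phi_n=\sqrt{E_n}$. Choose $N_k$ so large that $E_{N_k}\le\delta_k/4$, and end a stage at the first step $n$ with $\nu_n\ell_n\ge2\epsilon_n$. For $N\le n<T$, Minkowski's inequality in \eqref{S} gives
\[
\sqrt{S_{n+1}}\le\sqrt{S_n}+\bar\nu_{n+1}\ell_n\le\sqrt{S_n}+2\epsilon_n .
\]
With \eqref{SN}, this shows that $S_n\le\delta^2$ throughout the stage. Thus Lemmas \ref{budget} and \ref{subdiv} apply.

At the last step $T$ of a finite stage,
\[
\|\Delta g_T\|\ge\kappa_T\ell_T\ge\tfrac{\sqrt3}2\nu_T\ell_T\ge\epsilon_T .
\]
This proves the claim if every stage ends. Otherwise $\|g_n\|\ge C\sqrt{E_n}$ for some $C>0$ and all large $n$. If $\|\Delta g_n\|<\epsilon_n$ held for all large $n$, then \eqref{tail} would give $E_n\ge C\sqrt{E_n}$ for all large $n$. This contradicts $E_n\to0$.
\end{proof}

\begin{corollary}\label{cor-pq}
Let $\dim\HH=+\infty$, $1\le p<+\infty$ and $q\in\mathbb R$. The following statements are equivalent:
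\begin{enumerate}
\item[(i)] Some convergent method satisfies $\sum n^q\|\Delta g_n\|^p<+\infty$ on every instance.
\item[(ii)] Either $p\ge2$ and $q\le p$, or $p<2$ and $q<\frac{3p}2-1$.
\end{enumerate}
If (ii) holds, then every convergent method satisfying \eqref{incr} on every instance has the property in (i).
\end{corollary}

\begin{proof}
Assume (ii). Methods satisfying \eqref{incr} exist by Theorem \ref{th-upper}, and we take any one of them. For $p\ge2$, the inclusion $\ell^2\subset\ell^p$ gives (i). For $p<2$, H\"older's inequality gives
\[
\sum n^q\|\Delta g_n\|^p\le\Big(\sum n^2\|\Delta g_n\|^2\Big)^{\frac p2}\Big(\sum n^{-\frac{2(p-q)}{2-p}}\Big)^{1-\frac p2},
\]
and the last series converges when $q<\frac{3p}2-1$.

Conversely, if $p<2$ and $q\ge\frac{3p}2-1$, then Theorem \ref{th-single}(ii) excludes (i). If $q>p$, then Theorem \ref{th-point} with $\epsilon_n=n^{-q/p}$ excludes (i).
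\end{proof}

\begin{remark}
We relate these results to \cite{THF,BN,PR}.
\begin{itemize}
\item Increments: the weight $n^2$ in \eqref{incr} and in \cite[Proposition 3.3]{BN} cannot be multiplied by any sequence tending to $+\infty$. In infinite dimension this remains so after any change of parameters, and after passing to any other convergent method.
\item Velocity: algorithm \eqref{THF} satisfies $\|\Delta z_n\|\le C(\|x_n-x_{n-1}\|+\|g_n\|)$, so the other two sums in \cite{THF} imply $\sum n\|\Delta z_n\|^2<+\infty$. By Theorem \ref{th-single}(iii), in infinite dimension this weight is optimal among all methods with $\|g_n\|=o(n^{-1/2})$ on every instance.
\item Residuals: optimality in the sense of \cite{PR} does not imply \eqref{incr}. The optimal Halpern iteration is $z_{n+1}=\frac1{n+1}z_1+\frac n{n+1}(z_n-2g_n)$. For $G=Id$ on $\mathbb R$ it generates $1,0,\frac13,0,\frac15,\dots$, so the series in \eqref{incr} diverges.
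\end{itemize}
\end{remark}

\section{Examples}\label{sec5}

The first example shows that, for \eqref{THF} itself, every sequence allowed by \eqref{incr} is a lower bound for the increments at all iterations simultaneously.

\begin{example}
Let $(u_j)_{j\ge1}$ be orthonormal, and let $\epsilon_j>0$ satisfy $\sum j^2\epsilon_j^2<+\infty$. Given $\alpha,\beta,\gamma>0$, put
\[
v=\frac{\beta}{\alpha\mu},\qquad\ell=\Big(1+\frac1\gamma\Big)v,\qquad e_j=\frac{\epsilon_j}{\ell}u_j,\qquad Gz=-\sum_jh_{j\ell}(\pi_{e_j}(z))e_j .
\]
By Lemma \ref{sep}, $G$ is a convex instance. Run \eqref{THF} with $\AAA_\eta=G/\mu$, starting from $x_0=0$ and $x_1=v\sum_je_j$.

The coordinates evolve independently. Since $(1-\frac\alpha n)v+\frac\beta{n\mu}=v$, induction gives $\pi_{e_j}(x_n)=nv$ and $\pi_{e_j}(z_n)=n\ell$ for $n\le j+1$. Thus $\pi_{e_n}(\Delta g_n)=\ell$, and
\[
\|\Delta g_n\|\ge\epsilon_n\qquad\text{for every }n\ge1 .
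\]
For instance, all the increments can be at least $n^{-3/2}/\log(n+1)$.
\end{example}

The second example shows that quadratic problems cannot give our lower bounds.

\begin{example}\label{ex2}
Consider the convergent method $z_{n+1}=z_n-g_n$. Let $Gz=Q(z-x^*)$, where $Q$ is self-adjoint, $0\le Q\le Id$, and $x^*$ is the zero nearest to $z_1$. Then $\Delta g_n=-Q^2(Id-Q)^{n-1}(z_1-x^*)$. For $0<t\le1$,
\[
\sum_{n=1}^{+\infty}n(n+1)(n+2)\,t^4(1-t)^{2n-2}=\frac6{(2-t)^4}\le6 .
\]
The spectral theorem gives $\sum n^3\|\Delta g_n\|^2\le6D^2$.
\end{example}

The last example shows that the summability assumption in Theorem \ref{th-point} is necessary.

\begin{example}
Let $\epsilon_n>0$ satisfy $\sum\epsilon_n=+\infty$. Consider $z_{n+1}=z_n-s_ng_n$, where $s_n=\min\{1,\epsilon_n/\|g_n\|\}$, with $s_n=1$ if $g_n=0$. Then $\|\Delta g_n\|\le\|\Delta z_n\|\le\epsilon_n$ on every instance.

By \eqref{coco}, $\|g_n\|$ is nonincreasing, and for each zero $x^*$,
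\[
\|z_{n+1}-x^*\|^2\le\|z_n-x^*\|^2-s_n\|g_n\|^2 .
\]
Hence $\sum\min\{\|g_n\|^2,\epsilon_n\|g_n\|\}<+\infty$, which forces $g_n\to0$. So a convergent method can respect any nonsummable pointwise bound on its increments, such as $1/((n+1)\log(n+1))$. Theorems \ref{th-uniform} and \ref{th-single} show that this freedom gives no gain in the weighted sums considered there.
\end{example}

\section{Conclusion}\label{sec6}

The increment estimate of Tan, Hu and Fang is optimal among convergent deterministic methods that use one fixed resolvent and count every evaluation. Its best uniform constant is $(\rho+\eta)^{-2}$ in every nonzero Hilbert space. In infinite dimension its weight cannot be increased by a factor tending to infinity, and it implies every power-weighted $\ell^p$ estimate, $1\le p<+\infty$, that such a method can satisfy on all problems. The obstruction is already present in smooth convex minimization.

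We have not treated randomized methods, variable indices, or auxiliary evaluations left out of the sum. We also do not know the best constant in \eqref{incr} for methods that must be nearly optimal for the residual as well.

\end{document}
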